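# The Best Rate for Selecting the ASE Optimal Bandwidth under Symmetric Errors with Sharp Edges

Claude

*Autonomous unpublished manuscript*

The bandwidth $h_{\rm ASE}$, which minimizes the averaged squared error of a kernel regression estimate in the sample at hand, is usually held to be estimable only at the relative rate $n^{-1/10}$. We show that this barrier depends on the error distribution, and we find the exact minimax rate for a class of bounded errors. The design is equally spaced, the kernel is smooth and of order $r$, and the regression function has Hölder smoothness $\beta>r$ and a nondegenerate $r$-th derivative. The errors are symmetric. Up to a polynomially smaller remainder, they have mass proportional to $u^\alpha$ within distance $u$ of either end of their support, where $0<\alpha<2$. The rate is then $n^{-\rho}$, with

$$\rho=\frac{2\beta+1}{2(\alpha\beta+1)}-\frac{r}{2r+1}.$$

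It is attained by a selector that uses $\alpha$, $\beta$ and the Hölder constant, but nothing else about the error law. For uniform or truncated normal errors and $r=2$, root $n$ selection of $h_{\rm ASE}$ is possible exactly when $\beta\ge4$. For $\beta>4$ and an unknown error law of this type, $h_{\rm ASE}$ is strictly easier to select than the MASE optimal bandwidth. If symmetry is dropped, the classical lower bound returns.

*Keywords:* Bandwidth choice; averaged squared error; irregular errors; minimax lower bound

## 1. INTRODUCTION AND MOTIVATION

A bandwidth selector can be judged against two targets. One is $h_0$, the minimizer of the mean averaged squared error (MASE). The other is $h_{\rm ASE}$, the minimizer of the error actually committed. Work on fast selectors has concentrated on the first, because the second appeared to be out of reach.

In density estimation with second order kernels, Hall and Marron [5, 6] proved that the random target cannot be estimated at a relative rate better than $n^{-1/10}$. Hall and Johnstone [4] derived information bounds for this target and constructed selectors attaining them. The nonrandom target can be estimated at the rate $n^{-1/2}$ (Jones, Marron and Park [12]), and the best constant is known (Fan and Marron [2]).

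In regression, Härdle, Hall and Marron [8] showed that both $h_0$ and the cross-validation bandwidth lie at a relative distance of order $n^{-1/10}$ from $h_{\rm ASE}$. Fast selectors of $h_0$ were proposed by Chiu [1], Härdle, Hall and Marron [9] and Heiler and Feng [10]. The last authors allow general i.i.d. errors and compare their selectors with both targets. They describe $n^{-1/2}$ as the best rate for $h_0$, and $n^{-1/10}$ as the best rate for $h_{\rm ASE}$.

Our aim is to determine how far the second rate can be improved within their model when the error distribution has sharp edges. The improvement is large. If normal errors are truncated symmetrically at any fixed level, $h_{\rm ASE}$ can be selected at the root $n$ rate with four bounded derivatives, the number of derivatives assumed in [10] for $h_0$. No smaller Hölder exponent suffices.

Sharp edges are known to help in estimating the regression function itself (Hall and Van Keilegom [7]; Müller and Wefelmeyer [14]; Jirak, Meister and Reiß [11]). The work closest to our proofs concerns fixed linear functionals of a boundary, in the case corresponding to $\alpha=1$. There the rate $n^{-(\beta+1/2)/(\beta+1)}$ goes back to Korostelev and Tsybakov [13] and Gayraud [3]. Reiß and Selk [15] obtained it for regression with one-sided errors and $\beta\le1$. We borrow two ideas from this literature: correcting a pilot estimate by means of observations near the edge, and using a prior made of independent bumps. Here the correction has to work for every $\alpha\in(0,2)$, with an edge of unknown position and height. Moreover, the functional to be estimated depends on the data and, in the lower bound, on the selector itself.

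Section 2 states the results and discusses special cases. Section 3 describes the selector. The proofs are given in section 4, and section 5 contains some final remarks.

## 2. THE BEST RATE OF CONVERGENCE

We use the model and the estimator of [10]. Let

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=(i-0.5)/n,\qquad 1\le i\le n,$$

where the errors are i.i.d. with law $F$, mean zero and variance $\sigma^2$. Let

$$\hat m_h(x)=(nh)^{-1}\sum_{j=1}^nK[(x-x_j)/h]\,Y_j .$$

Fix $0<c<d<1$, and let $\sum^*$ denote summation over the indices with $c<x_i<d$. We identify a function with its vector of values at the design points, and write $\langle y,y'\rangle=n^{-1}\sum^*y_iy_i'$ and $\|y\|^2=\langle y,y\rangle$. The ASE and the MASE are

$$\Delta(h)=\|\hat m_h-m\|^2,\qquad M(h)=\mathbb E\,\Delta(h).$$

Their smallest minimizers over $H_n=[n^{-1+\eta},n^{-\eta}]$ are $h_{\rm ASE}$ and $h_0$, where $0<\eta<1/(2r+1)$ is fixed. A selector is any positive measurable function of the data. Its error is measured by $\ell(h,h')=|\log(h/h')|$, which is equivalent to the relative error when either is small.

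We use the following assumptions.

- *A1* $K$ is a kernel of order $r\ge2$ that vanishes outside $[-1,1]$. It is continuously differentiable on $\mathbb R$, and $K''$ is Lipschitz on $(-1,1)$.

- *A2* Let $\beta>r$ and $q=\lceil\beta\rceil-1$. The function $m$ belongs to the class $\mathcal M$ defined by
$$\max_{0\le k\le q}\sup_x|m^{(k)}(x)|\le L,\qquad |m^{(q)}(x)-m^{(q)}(y)|\le L|x-y|^{\beta-q},\qquad \int_c^d(m^{(r)})^2\ge\theta_0>0 .$$
The class contains a function $m_0$ satisfying these conditions with a smaller $L$ and a larger $\theta_0$.

- *A3* Let $0<\alpha<2$ and $B>1$. The law $F$ belongs to the class $\mathcal E$ of symmetric laws for which there are $a,\lambda\in[1/B,B]$ such that $|\varepsilon_i|\le a$ and
$$|\mathbb P(a-\varepsilon_i\le u)-\lambda u^\alpha|\le Bu^{\alpha+1/4}\qquad\text{for all }u>0 .$$

- *A4* $F_0$ is a fixed law with density $f(y)=(a^2-y^2)^{\alpha-1}\varphi(y)$ on $(-a,a)$, where $0<\alpha<2$ and $\varphi$ is even, positive and Lipschitz on $[-a,a]$.

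The quartic kernel satisfies *A1*. Assumption *A4* is needed only for the lower bounds, and it implies $F_0\in\mathcal E$ when $B$ is large enough. It covers the uniform and truncated normal laws ($\alpha=1$), the arcsine law ($\alpha=1/2$) and the semicircle law ($\alpha=3/2$).

**THEOREM 1** *Assume A1 and A2, and put*

$$\rho=\frac{2\beta+1}{2(\alpha\beta+1)}-\frac r{2r+1}.$$

*(a) Under A3, the selector $\hat h$ of section 3, which uses $\alpha$, $\beta$ and $L$, satisfies*

$$\lim_{z\to\infty}\limsup_{n\to\infty}\ \sup_{m\in\mathcal M,\,F\in\mathcal E}\mathbb P_{m,F}\{\ell(\hat h,h_{\rm ASE})>zn^{-\rho}\}=0 .$$

*(b) Under A4, there is a constant $C$ such that, for every $z>0$,*

$$\limsup_{n\to\infty}\ \sup_{\tilde h}\ \inf_{m\in\mathcal M}\mathbb P_{m,F_0}\{\ell(\tilde h,h_{\rm ASE})\le zn^{-\rho}\}\le Cz .$$

*The supremum is over all selectors, including those that use $F_0$.*

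The two bounds match without a logarithmic factor. The exponent $\rho$ always exceeds the classical value $1/(4r+2)$ and tends to it as $\alpha\uparrow2$. Root $n$ selection is possible if and only if

$$\beta\,[\,4r+2-(4r+1)\alpha\,]\ge2r. \tag{1}$$

*Case 1* $\alpha=1$. This covers densities that jump at the ends of their support. Condition (1) becomes $\beta\ge2r$. For $r=2$, the exponent increases from $13/30$ to $3/5$ with $\beta$ and equals $1/2$ at $\beta=4$.

*Case 2* $\alpha\le4r/(4r+1)$. The rate is faster than $n^{-1/2}$ for every $\beta>r$.

*Case 3* $\alpha\ge(4r+2)/(4r+1)$. The classical rate is improved, but no Hölder exponent gives root $n$ selection. For $r=2$ this happens when $\alpha\ge10/9$.

TABLE I The exponent $\rho$ for second order kernels

| errors | $\beta\downarrow2$ | $\beta=4$ | $\beta=8$ | $\beta\to\infty$ |
|---|---|---|---|---|
| arcsine | 17/20 | 11/10 | 13/10 | 8/5 |
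| uniform, truncated normal | 13/30 | 1/2 | 49/90 | 3/5 |
| semicircle | 9/40 | 17/70 | 33/130 | 4/15 |

The next result shows that $h_0$ remains subject to the root $n$ bound, and that sharp edges without symmetry are not enough.

**THEOREM 2** *Assume A1, A2 and A4. There is a $z>0$ such that the following statements hold for every sequence of selectors $\tilde h$.*

*(a) If $B$ is large enough, then*

$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal E}\mathbb P_{m_0,F}\{\ell(\tilde h,h_0)>zn^{-1/2}\}\ge1/4 .$$

*(b) Suppose that $\int_c^dm_0^{(r)}\ne0$. There are $m_n\in\mathcal M$ and centred, uniformly bounded, asymmetric laws $F_n$, not depending on $\tilde h$, such that*

$$\liminf_{n\to\infty}\ \max_{(m,F)\in\{(m_0,F_0),(m_n,F_n)\}}\mathbb P_{m,F}\{\ell(\tilde h,h_{\rm ASE})>zn^{-1/(4r+2)}\}\ge1/4 .$$

*Near both ends of its support, the density of $F_n$ coincides with a translate of $f$.*

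Hence the usual order of difficulty of the two targets is reversed over $\mathcal M\times\mathcal E$ whenever (1) is strict. The reason is that $h_0$ depends on the population variance $\sigma^2$, whereas $h_{\rm ASE}$ is a function of the data and of $m$ alone.

*Remark* By (4) and (5) below, with probability tending to one, $\Delta(h)/\Delta(h_{\rm ASE})-1$ is of order $\ell(h,h_{\rm ASE})^2$ when $\ell\le1$, and is bounded away from zero elsewhere on $H_n$. So Theorem 1 also gives the minimax order $n^{-2\rho}$ for the relative excess ASE of selectors with values in $H_n$. For $r=2$, the relative excess ASE of $h_0$ itself is of order $n^{-1/5}$ (see [8]).

## 3. THE PROPOSED PROCEDURE

The only part of $\Delta(h)$ that is unknown and depends on $h$ is $-2\langle\hat m_h,m\rangle$. We therefore look for a substitute for $m$ whose errors cancel under averaging. The bias of a pilot estimate need not cancel, so the pilot will be corrected by means of the observations near the edges.

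Put

$$g=n^{-1/(\alpha\beta+1)},\qquad\delta=Lg^\beta .$$

Below, $i$ and $i'$ range over the indices in $\sum^*$, and $P$ ranges over the polynomials of degree at most $q$. Let

$$J_i=\{j:\ j-i\text{ is odd},\ |x_j-x_i|\le g\}.$$

Since $ng\to\infty$, we may assume that $J_i$ has more than $q$ elements.

1. *Estimate the edge.* Compute
$$a_i=\min_P\max_{j\in J_i}|Y_j-P(x_j)|,\qquad \bar a_i=3\delta+\max\{a_{i'}:\ i'-i\text{ is even}\}.$$

2. *Compute the pilot.* Let $[m_i^-,m_i^+]$ be the range of $P(x_i)$ over all $P$ with $\max_{j\in J_i}|Y_j-P(x_j)|\le\bar a_i$. Put
$$\bar m_i=(m_i^++m_i^-)/2,\qquad s_i=(m_i^+-m_i^-)/2+4\delta .$$

3. *Transform the residuals.* For $k=1,2,3$ let
$$U_{ik}^\pm=\big[\pm(Y_i-\bar m_i)-\bar a_i+ks_i\big]_+^{2-\alpha},$$
and put
$$X_i=\frac{U_{i2}^+-U_{i1}^+-U_{i2}^-+U_{i1}^-}{4s_i},\qquad V_i=\frac{U_{i3}^+-2U_{i2}^++U_{i1}^+}{2s_i^2}.$$

4. *Correct the pilot.* Let $\hat\Lambda$ be the average of the $V_i$, and put $Z_i=\bar m_i+X_i/\hat\Lambda$. If $\hat\Lambda\le0$, put $Z_i=\bar m_i$ instead.

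5. *Select the bandwidth.* Let $\hat h$ be the smallest minimizer over $H_n$ of
$$\hat\Delta(h)=\|\hat m_h-Z\|^2+\frac{2K(0)}{nh}\,\hat v,\qquad \hat v=\langle Y-\bar m,\,Z-\bar m\rangle. \tag{2}$$

Steps 1 and 2 are linear programs. A one-sided local polynomial fit of a related kind is used in [11]. The power $2-\alpha$ in step 3 makes the conditional mean of $U_{ik}^\pm$ nearly quadratic in the distance to the edge. Taking differences then removes the unknown position of the edge, and $\hat\Lambda$ accounts for its unknown height. If $Z$ were replaced by $Y$, then (2) would be the criterion of Rice [16] with a residual-based variance estimate.

## 4. PROOFS

We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds up to positive constants. These constants, and all remainder terms, are uniform over the stated classes, over $i$ and over $h\in H_n$. The sample size is assumed large. Put

$$D=h\frac{d}{dh},\qquad h_*=n^{-1/(2r+1)},\qquad R(h)=h^{2r}+(nh)^{-1},\qquad\tau=g^{\beta+1/2}.$$

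Then

$$R(h)\ge h_*^{2r},\qquad ng\delta^\alpha\asymp1,\qquad\delta^{2-\alpha}/n\asymp\tau^2,\qquad\tau h_*^{-r}=n^{-\rho}. \tag{3}$$

Let $K_0=K$ and $K_{l+1}(u)=-(uK_l(u))'$ for $l=0,1$, with $K_2(\pm1)=0$. Let $W_l=W_l(h)$ be the matrix with entries $w_{ij}^{(l)}=(nh)^{-1}K_l[(x_i-x_j)/h]$. Then $D^l\hat m_h=W_lY$. For $l=2$ this holds when $nh$ is not an integer, and $W_1Y$ is absolutely continuous in $h$. Finally, let $\kappa_r=(-1)^r(r!)^{-1}\int u^rK(u)\,du$.

### The shape of the ASE curve

The first lemma is a uniform version of expansions of the kind found in [8].

**LEMMA 1** *Assume A1 and A2. Let the errors be i.i.d. and centred, with $|\varepsilon_i|\lesssim1$ and $\sigma^2\gtrsim1$. Let $\Phi$ be a nonrandom vector with $\|\Phi\|\le1$. There is an event $\mathcal G$, whose probability tends uniformly to one, on which $h_{\rm ASE}\asymp h_*$ and, for all $h\in H_n$,*

$$\operatorname{sgn}(h-h_{\rm ASE})\,D\Delta(h)=|D\Delta(h)|\asymp R(h)\min\{1,\ell(h,h_{\rm ASE})\}, \tag{4}$$

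$$\Delta(h)\asymp R(h),\qquad\|W_1Y\|^2\lesssim R(h), \tag{5}$$

$$\langle W_1Y,\Phi\rangle=r\kappa_rh^r\langle m^{(r)},\Phi\rangle+o(R(h)^{1/2}). \tag{6}$$

*Also $h_0\asymp h_*$, and (4) holds with $(M,h_0)$ in place of $(\Delta,h_{\rm ASE})$.*

*Proof.* Write $e_l=D^l(\hat m_h-m)=b_l+W_l\varepsilon$ for $l=0,1,2$, where $b_l$ is nonrandom. Integration by parts gives $\int u^pK_{l+1}=p\int u^pK_l$. Each $K_l$ has bounded variation, so replacing $(W_lm)_i$ by the corresponding integral costs $O((nh)^{-1})$. Taylor's formula therefore gives

$$b_{l,i}=r^l\kappa_rh^rm^{(r)}(x_i)+o(R^{1/2}). \tag{7}$$

Similarly,

$$\mathbb E\langle W_k\varepsilon,W_l\varepsilon\rangle=\frac{(d-c)\sigma^2}{nh}\Big(\int K_kK_l+o(1)\Big). \tag{8}$$

The absolute row and column sums of $W_l$ are bounded, and hence so is its operator norm. Its Frobenius norm is $O(h^{-1/2})$. Thus $\Xi=n^{-1}W_k^TW_l$ satisfies $\|\Xi\|_{\rm Fr}\lesssim n^{-1}h^{-1/2}$.

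For independent, centred and uniformly bounded variables, the Hanson–Wright inequality [18] implies

$$\mathbb P\{|\varepsilon^T\Xi\varepsilon-\mathbb E\,\varepsilon^T\Xi\varepsilon|>x\|\Xi\|_{\rm Fr}\}\le2e^{-x/C},\qquad x\ge1 .$$

For a nonrandom vector $y$, Hoeffding's inequality gives

$$\mathbb P\{|\langle y,W_l\varepsilon\rangle|>(x/n)^{1/2}\|y\|\}\le2e^{-x/C}.$$

Take $x=\log^2n$, and $y=b_k$ or $y=\Phi$. Between consecutive multiples of $1/n$, all these forms are Lipschitz in $h$, with constants bounded by a power of $n$. A union bound over a grid of polynomial size therefore makes the bounds simultaneous in $h$, up to an error $O(n^{-2})$.

Since $nR(h)\ge1/h\ge n^\eta$, we obtain (6). With $\theta=\int_c^d(m^{(r)})^2$ we also obtain

$$\langle e_k,e_l\rangle=r^{k+l}\kappa_r^2\theta h^{2r}+\frac{(d-c)\sigma^2}{nh}\int K_kK_l+o(R).$$

This proves (5), because $e_1=W_1Y$.

Now $D\Delta=2\langle e_0,e_1\rangle$ and $D^2\Delta=2\|e_1\|^2+2\langle e_0,e_2\rangle$. Integration by parts shows that $2\int K_0K_1=-\int K^2$ and $2\int K_1^2+2\int K_0K_2=\int K^2$. Consequently

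$$D^l\Delta(h)=(2r)^l\kappa_r^2\theta h^{2r}+(-1)^l\frac{(d-c)\sigma^2}{nh}\int K^2+o(R),\qquad l=0,1,2 .$$

Thus $D^2\Delta\asymp R$ almost everywhere. Moreover, for a large constant $C_1$, we have $-D\Delta\asymp R$ when $h\le h_*/C_1$, and $D\Delta\asymp R$ when $h\ge C_1h_*$. Hence $h_{\rm ASE}$ is the only zero of $D\Delta$, and it lies between these two points. Integrating $D^2\Delta$ with respect to $\log h$ gives (4) on $[h_*/(eC_1),\,eC_1h_*]$. Outside this interval $\ell(h,h_{\rm ASE})\ge1$, and (4) follows from the bounds just stated.

By (7) and (8), the same argument applies to $M$. ∎

### The pilot estimate and its correction

Assumption *A3* implies $\sigma^2\gtrsim1$ and

$$\mathbb P(a\pm\varepsilon_i\le u)\lesssim u^\alpha\quad(u>0),\qquad \mathbb P(a\pm\varepsilon_i\le u)\gtrsim u^\alpha\quad(0<u\le2a). \tag{9}$$

Let $\mathcal F_i$ be generated by the observations whose index has parity opposite to that of $i$, and write $\mathbb E_i=\mathbb E(\cdot\mid\mathcal F_i)$. The variables $\bar a_i$, $s_i$ and $t_i=m(x_i)-\bar m_i$ are $\mathcal F_i$-measurable. So is the event $\Omega_i=\{\bar a_i\ge a+\delta\}$. There is one such event for each parity, and we call the intersection of the two $\Omega$.

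**LEMMA 2** *Under A2 and A3, $\bar a_i\le a+4\delta$, and $\mathbb E(s_i+|t_i|)^p\lesssim\delta^p$ for each fixed $p>0$. On $\Omega_i$ we have $|t_i|+4\delta\le s_i$. Furthermore $\mathbb P(\Omega)\to1$.*

*Proof.* Let $T_i$ be the Taylor polynomial of $m$ of degree $q$ at $x_i$. It differs from $m$ by at most $\delta$ on $[x_i-g,x_i+g]$. Hence $a_i\le a+\delta$ and $\bar a_i\le a+4\delta$.

Divide this window into $2q+3$ equal intervals. Call the first, third, fifth and so on $I_0,\dots,I_{q+1}$. Each contains at least a constant times $ng$ points with index in $J_i$. Among those in $I_k$, let $j_k$ maximize $(-1)^k\varepsilon_j$, and put

$$\zeta_i=\max_{0\le k\le q+1}\{a-(-1)^k\varepsilon_{j_k}\}.$$

By (3), (9) and independence,

$$\mathbb P(\zeta_i>u)\le(q+2)\exp\{-(u/\delta)^\alpha/C\},\qquad\mathbb P(\zeta_i\le\delta)\gtrsim1. \tag{10}$$

Suppose that $\max_{j\in J_i}|Y_j-P(x_j)|\le s$, and put $Q=P-T_i$ and $w=s+\delta+\zeta_i-a$. Then

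$$(-1)^kQ(x_{j_k})\ge-w,\qquad 0\le k\le q+1 .$$

The divided difference of $Q$ of order $q+1$ vanishes. This means that

$$\sum_kp_k(-1)^kQ(x_{j_k})=0,\qquad p_k=\prod_{k'\ne k}\frac g{|x_{j_k}-x_{j_{k'}}|}\asymp1 .$$

It follows that $w\ge0$ and $|Q(x_{j_k})|\lesssim w$ for all $k$. The nodes are separated by a constant times $g$, so Lagrange interpolation gives $|P(x_i)-m(x_i)|\lesssim w$.

Taking $s=\bar a_i$ yields $s_i+|t_i|\lesssim\delta+\zeta_i$, and the moment bound follows from (10).

Taking $s=a_i$ yields $a_i\ge a-\delta-\zeta_i$. For each parity we can choose of the order of $1/g$ disjoint windows. By (10), with probability tending to one, at least one of them has $\zeta_i\le\delta$. In that case $\bar a_i\ge a+\delta$. Hence $\mathbb P(\Omega)\to1$.

On $\Omega_i$ the polynomial $T_i$ is admissible in step 2. Thus $m(x_i)\in[m_i^-,m_i^+]$, which gives $|t_i|+4\delta\le s_i$. ∎

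**LEMMA 3** *Assume A2 and A3, and put $\Lambda=\lambda(2-\alpha)\int_0^1(1-u)^{1-\alpha}u^\alpha du$. On $\Omega_i$,*

$$\mathbb E_iX_i=\Lambda t_i+O(s_i^{5/4}),\qquad\mathbb E_i|X_i|\lesssim s_i,\qquad\mathbb E_iX_i^2\lesssim s_i^{2-\alpha}.$$

*Moreover $\hat\Lambda=\Lambda+O_P(g^{1/2})$.*

*Proof.* By *A3*, for every $w\ge0$,

$$\mathbb E[w-(a\mp\varepsilon_i)]_+^{2-\alpha}=(2-\alpha)\int_0^w(w-u)^{1-\alpha}\,\mathbb P(a\mp\varepsilon_i\le u)\,du=\Lambda w^2+O(w^{9/4}).$$

We have $U_{ik}^\pm=[w-(a\mp\varepsilon_i)]_+^{2-\alpha}$ with $w=ks_i+a-\bar a_i\pm t_i$. On $\Omega_i$ this $w$ lies in $[0,4s_i]$, by Lemma 2. Therefore

$$\mathbb E_iU_{ik}^\pm=\Lambda(ks_i+a-\bar a_i\pm t_i)^2+O(s_i^{9/4}).$$

Taking the differences of step 3 gives $\mathbb E_iX_i=\Lambda t_i+O(s_i^{5/4})$ and $\mathbb E_iV_i=\Lambda+O(s_i^{1/4})$.

Each $U_{ik}^\pm$ is at most $(4s_i)^{2-\alpha}$, and by (9) it is nonzero with conditional probability $O(s_i^\alpha)$. This gives the other two bounds for $X_i$. It also gives $\mathbb E_iV_i^2\lesssim s_i^{-\alpha}\lesssim\delta^{-\alpha}$.

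The $V_i$ of one parity are conditionally independent. Treating the two parities separately, we find

$$\hat\Lambda-\Lambda=O_P\big(\delta^{1/4}+(n\delta^\alpha)^{-1/2}\big).$$

This is $O_P(g^{1/2})$, by (3) and because $\beta>2$. ∎

### Proof of Theorem 1(a)

It suffices to show that

$$\sup_{h\in H_n}|D\hat\Delta(h)-D\Delta(h)|/R(h)=O_P(n^{-\rho}). \tag{11}$$

Indeed, suppose that $\mathcal G$ occurs and that this supremum is at most $zn^{-\rho}$. By (4), $D\hat\Delta(h)$ has the sign of $h-h_{\rm ASE}$ whenever $\ell(h,h_{\rm ASE})>Czn^{-\rho}$. No such $h$ can minimize $\hat\Delta$.

Remove the diagonal noise terms by putting $G_i^{(l)}=(W_lY)_i-w_{ii}^{(l)}\varepsilon_i$ for $l=1,2$. Since $w_{ii}^{(1)}=-K(0)/(nh)$, definition (2) gives

$$-\tfrac12(D\hat\Delta-D\Delta)=\langle G^{(1)},Z-m\rangle+\frac{K(0)}{nh}\big(\hat v-\langle\varepsilon,Z-m\rangle\big). \tag{12}$$

The event $\mathcal G\cap\Omega\cap\{\hat\Lambda\ge\Lambda/2\}$ has probability tending to one, so it is enough to bound (12) on this event.

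*The second term of (12).* We have $Y-\bar m=\varepsilon+t$ and $Z-m=X/\hat\Lambda-t$. Hence

$$\hat v-\langle\varepsilon,Z-m\rangle=\langle t,X\rangle/\hat\Lambda+\langle\varepsilon,t\rangle .$$

By Lemmas 2 and 3, the first summand is $O_P(\delta^2)$. Splitting the second by parity and conditioning shows that it is $O_P(\delta n^{-1/2})$. Both are $O_P(\tau)$. Since $(nh)^{-1}\le R$, their contribution to (11) is $O_P(\tau)$, which is smaller than required.

*The first term of (12).* Put $\xi_i=1_{\Omega_i}(X_i-\mathbb E_iX_i)$. Then $\hat\Lambda(Z-m)=\xi+\nu$, where

$$\nu_i=(\mathbb E_iX_i-\Lambda t_i)-(\hat\Lambda-\Lambda)t_i .$$

Lemmas 2 and 3 give $\|\nu\|=O_P(\delta^{5/4}+g^{1/2}\delta)=O_P(\tau)$. By (5), $\|G^{(1)}\|\lesssim R^{1/2}$. So $\langle G^{(1)},\nu\rangle$ contributes $O_P(\tau h_*^{-r})=O_P(n^{-\rho})$ to (11).

It remains to treat $S_1$, where $S_l(h)=\langle G^{(l)},\xi\rangle$. We claim that

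$$\mathbb E\,S_l(h)^2\lesssim\tau^2R(h),\qquad l=1,2. \tag{13}$$

Consider the even indices $i$; the odd ones are handled in the same way. Write

$$G_i^{(l)}=G_i'+\sum_{j\text{ even},\,j\ne i}w_{ij}^{(l)}\varepsilon_j,\qquad G_i'=b_{l,i}+\sum_{j\text{ odd}}w_{ij}^{(l)}\varepsilon_j .$$

Given the odd observations, $G_i'$ is fixed and the pairs $(\xi_i,\varepsilon_i)$ are independent and centred. By (7) and the boundedness of the errors, $\mathbb E(G_i')^4\lesssim R^2$. Lemmas 2 and 3 and the Cauchy–Schwarz inequality yield

$$\mathbb E\Big(n^{-1}\sum_iG_i'\xi_i\Big)^2\lesssim n^{-2}\sum_i\mathbb E[(G_i')^2s_i^{2-\alpha}]\lesssim R\,\delta^{2-\alpha}/n .$$

In the remaining double sum over even indices, the term $(i,j)$ is uncorrelated with every other term except possibly $(j,i)$. Therefore

$$\mathbb E\Big(n^{-1}\sum_{i\ne j}w_{ij}^{(l)}\xi_i\varepsilon_j\Big)^2\le2\sigma^2n^{-2}\sum_{i\ne j}(w_{ij}^{(l)})^2\,\mathbb E\xi_i^2\lesssim(nh)^{-1}\delta^{2-\alpha}/n .$$

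Together with (3), these bounds prove (13).

An absolutely continuous function $\psi$ on an interval of length at least one satisfies $\sup\psi^2\le2\int(\psi^2+\psi'^2)$. Apply this to $S_1/R$ as a function of $\log h$. Since $DS_1=S_2$ and $|DR|\le2rR$, we get

$$\mathbb E\sup_{H_n}(S_1/R)^2\lesssim\tau^2\int_0^\infty\frac{dh}{hR(h)}\lesssim\tau^2h_*^{-2r}=n^{-2\rho}.$$

This proves (11). ∎

### Proof of Theorem 1(b)

We show that, whichever bandwidth is selected, the slope of the ASE curve at that bandwidth has a posterior distribution too widely spread to be near zero.

*The prior.* Choose an interval $I\subset(c,d)$ on which $m_0^{(r)}$ has constant sign and is bounded away from zero. Place $N\asymp1/g$ disjoint blocks $(y_k,y_k+g)$ in $I$. Let $\phi$ be smooth, not identically zero and supported in $(0,1)$, with $0\le\phi\le1$. Put $\phi_k(x)=\phi[(x-y_k)/g]$ and

$$m_\omega=m_0+\gamma g^\beta\sum_{k=1}^N\omega_k\phi_k ,$$

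where the $\omega_k$ are independent symmetric signs.

The perturbation and its first $q$ derivatives tend uniformly to zero, and the Hölder constant of its $q$-th derivative is $O(\gamma)$. Hence every $m_\omega$ lies in $\mathcal M$ if the constant $\gamma>0$ is small. From now on, probabilities refer to the joint law of $(\omega,Y)$.

*The posterior.* Under *A4*,

$$\int\big(\sqrt{f(y-u)}-\sqrt{f(y)}\big)^2dy\lesssim|u|^\alpha\qquad\text{as }u\to0. \tag{14}$$

To see this, note that the points within $2|u|$ of $\pm a$ contribute $O(|u|^\alpha)$. Elsewhere we use $|(\sqrt f)'(y)|^2\lesssim(a-|y|)^{\alpha-3}$, which gives a contribution $O(u^2|u|^{\alpha-2})$.

Given $Y$, the signs are independent, because the blocks are disjoint. Their posterior probabilities $\pi_k=\mathbb P(\omega_k=1\mid Y)$ are also independent random variables, since each depends only on its own block.

The quantity $\mathbb E|2\pi_k-1|$ is the total variation distance between the two possible laws of block $k$. It is at most their Hellinger distance. By (14) and the subadditivity of the squared Hellinger distance over products,

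$$\mathbb P\{\pi_k\notin[1/4,3/4]\}\le2\,\mathbb E|2\pi_k-1|\lesssim[ng(\gamma g^\beta)^\alpha]^{1/2}=\gamma^{\alpha/2}. \tag{15}$$

*The slope at the selected bandwidth.* Let $\tilde h$ be any selector, and let $\mathcal S=\{\ell(\tilde h,h_{\rm ASE})\le zn^{-\rho}\}$. Put $\mu_k=\langle W_1(\tilde h)Y,\phi_k\rangle$. Then

$$\tfrac12D\Delta(\tilde h)=\langle W_1(\tilde h)Y,\hat m_{\tilde h}-m_0\rangle-\gamma g^\beta\sum_k\omega_k\mu_k. \tag{16}$$

The first term on the right and all the $\mu_k$ are functions of $Y$ alone.

Apply Lemma 1 with $\Phi=\sum_k\phi_k$. The resulting event $\mathcal G$ does not depend on the selector. On $\mathcal G\cap\mathcal S$ we have $\tilde h\asymp h_*$, so (6) and the choice of $I$ give

$$\sum_k|\mu_k|\ge|\langle W_1(\tilde h)Y,\Phi\rangle|\gtrsim h_*^r .$$

The $\phi_k$ are orthogonal and $\|\phi_k\|^2\lesssim g$. Hence (5) gives

$$\sum_k\mu_k^2\lesssim gh_*^{2r}.$$

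Put $\mu=c_1gh_*^r$. If the constant $c_1$ is small, the indices with $|\mu_k|<\mu$ account for at most half of $\sum|\mu_k|$. By the Cauchy–Schwarz inequality, there are then at least $pN$ indices with $|\mu_k|\ge\mu$. The constants $c_1$ and $p>0$ do not depend on $\gamma$, $z$ or the selector.

Now fix $\gamma$ so small that the probability in (15) is at most $p/4$. By Chebyshev's inequality, with probability tending to one, at most $pN/2$ of the $\pi_k$ lie outside $[1/4,3/4]$.

Let $\mathcal B$ be the event that at least $pN/2$ indices satisfy both $|\mu_k|\ge\mu$ and $\pi_k\in[1/4,3/4]$. This event is determined by $Y$. We have shown that $\mathbb P(\mathcal S\setminus\mathcal B)=o(1)$, uniformly over selectors.

*Anti-concentration.* On $\mathcal G\cap\mathcal S$, (4) gives $|D\Delta(\tilde h)|\lesssim zn^{-\rho}h_*^{2r}$. By (16), the sum $\sum\omega_k\mu_k$ must then lie in an interval determined by $Y$, whose length is of order

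$$zn^{-\rho}h_*^{2r}g^{-\beta}=zg^{1/2}h_*^r\asymp z\mu N^{1/2}.$$

Write $\mathcal Q(T)=\sup_x\mathbb P(x\le T\le x+\mu)$. The Kolmogorov–Rogozin inequality [17] states that, for independent $T_k$ and an absolute constant $C$,

$$\mathcal Q\Big(\sum_kT_k\Big)\le C\Big(\sum_k[1-\mathcal Q(T_k)]\Big)^{-1/2}.$$

Apply it conditionally on $Y$, with $T_k=\omega_k\mu_k$. On $\mathcal B$, at least $pN/2$ of these variables have $\mathcal Q(T_k)\le3/4$. Every interval of length $\mu$ therefore contains their sum with conditional probability $O(N^{-1/2})$. Covering the longer interval by such intervals gives

$$\mathbb P(\mathcal S)\le C(1+zN^{1/2})N^{-1/2}+o(1)=Cz+o(1).$$

The infimum over $\mathcal M$ is at most the average under the prior, which completes the proof. ∎

### Proof of Theorem 2

Let $\chi$ be bounded and supported in $[-a/2,a/2]$, with $\int\chi f=0$. Put $f_n=f(1+\vartheta\chi)$, where $\vartheta=z_0n^{-1/2}$. The squared Hellinger distance between samples of size $n$ from $f$ and $f_n$ is at most $z_0^2\int\chi^2f$. Choose $z_0>0$ so that their total variation distance is at most $1/2$. Two disjoint events, one evaluated under each law, then have probabilities summing to at most $3/2$.

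(a) Take $\chi$ even with $\int y^2\chi(y)f(y)\,dy=1$, and keep $m=m_0$. For large $B$ both laws belong to $\mathcal E$, and their variances differ by $\vartheta$. Let $M_0$ and $M_1$ be the two MASE curves. Their bias parts agree, and their variance parts are the same function of $h$ multiplied by the respective variances. Thus (8) gives

$$|DM_1(h)-DM_0(h)|\asymp\vartheta h_*^{2r}\qquad\text{for }h\asymp h_* .$$

If $\tilde h$ were within $\ell$-distance $zn^{-1/2}$ of both minimizers, Lemma 1 would give $|DM_j(\tilde h)|\lesssim zn^{-1/2}h_*^{2r}$ for $j=0,1$. This is impossible for small $z$. The two success events are therefore disjoint, and one of them has probability at most $3/4$.

(b) Take $\chi$ odd with $\int y\chi(y)f(y)\,dy=1$, so that $f_n$ has mean $\vartheta$. Let $F_n$ have density $f_n(\cdot+\vartheta)$, and let $m_n=m_0+\vartheta$. These have the stated properties. Under $(m_n,F_n)$ the variables $Y_i-m_0(x_i)$ have density $f_n$, so the total variation bound applies.

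For the same data, the two ASE curves satisfy

$$D\Delta_1(h)-D\Delta_0(h)=-2\vartheta\langle W_1Y,1\rangle .$$

Let $\mathcal G_0$ and $\mathcal G_1$ be the events of Lemma 1 for the two models, with $\Phi=1$, regarded as sets of data vectors. On their intersection, (6) and $\int_c^dm_0^{(r)}\ne0$ give

$$|D\Delta_1(h)-D\Delta_0(h)|\asymp\vartheta h_*^r\asymp n^{-1/(4r+2)}h_*^{2r}\qquad\text{for }h\asymp h_* .$$

By (4), if $z$ is small, no bandwidth is then within $\ell$-distance $zn^{-1/(4r+2)}$ of both minimizers. So the two success events, intersected with $\mathcal G_0$ and $\mathcal G_1$ respectively, are disjoint. Each $\mathcal G_j$ has probability tending to one under its own model. Hence one of the success probabilities is at most $3/4+o(1)$. ∎

## 5. CONCLUDING REMARKS

The rate $n^{-\rho}$ has a simple form. It is the accuracy $\tau$ with which a weighted average of $m$ can be recovered, divided by the size $h_*^r$ of the smoothing error. The familiar $n^{-1/10}$ corresponds to $\tau=n^{-1/2}$ and $r=2$. Sharp edges make $\tau$ smaller, provided that they also locate the mean. Symmetry supplies this link, and Theorem 2(b) shows that, with the trimmed criterion, the gain can be lost entirely without it.

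Our results are asymptotic and concern the naive kernel estimator with an equally spaced design. They give no improvement for exactly normal errors. They also concern only the best tuning of this linear estimator: under *A3*, nonlinear estimators of $m$, such as the pilot of section 3, converge faster than any choice of its bandwidth allows.

The selector requires $\alpha$, $\beta$ and $L$. We have not determined whether the same rate can be attained when these are unknown, and we have not studied its performance in small samples.
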